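# How Local Are h-Hop Submodular Functions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Connected $h$-Hop Submodular function with a Cardinality constraint (MCHSC) problem asks for a connected set of at most $K$ nodes maximizing a monotone submodular utility that is additive on sets at least $h\ge2$ hops apart. This condition is meant to express locality, yet the standard prize assignment evaluates the utility on sets that span the whole graph. We ask how local such a utility really is.

Suppose that it can be evaluated only inside balls of radius $r$, and let $k=\lfloor r/(h-1)\rfloor$. We give a polynomial-time $\Omega(h^{-1}K^{-1/(k+1)})$-approximation algorithm. For fixed $h$, this is optimal up to a factor $O(\log K)$, even among randomized algorithms with unlimited time.

We also determine how well an $h$-hop function on at most $n$ nodes can be approximated by a sum of terms that each depend on one ball of radius $r$. For $r\ge h-1$ and $n/r$ at least an absolute constant, the worst-case distortion is $(n/r)^{\Theta(h/r)}$.

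**Keywords:** Submodular optimization · Connectivity · Locality · Approximation algorithms

## 1 Introduction

A fleet of Unmanned Aerial Vehicles (UAVs) can restore communication in a disaster area, provided that the vehicles stay connected to one another. Deployment is commonly modeled by a graph of candidate positions and a submodular utility. Distant UAVs serve different users, so their utilities add. Xu et al. [16] turned this observation into the definition of an $h$-hop submodular function, and Gong, Wang, Lv and Yang [8] treated its real-valued version.

A utility can be local in two further senses: (i) measurements within small regions suffice to choose a good deployment, and (ii) the utility is a sum of contributions from small regions. Neither is part of the $h$-hop definition. The prize assignment of [8,16] evaluates a chain of sets that ends with the entire node set, although a survey or simulation may cover only one region at a time.

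We ask whether the $h$-hop condition implies locality in these two senses, and at what radius. Let $h\ge2$ and $k=\lfloor r/(h-1)\rfloor$.

- With queries of radius $r$, the best ratio for the MCHSC problem is $K^{-1/(k+1)}$, up to a logarithmic factor when $h$ is fixed (Theorems 1 and 3). For $K\ge h/\varepsilon$, any radius $r\ge(h-1)\varepsilon^{-1}\ln K$ gives the ratio $(1-3\varepsilon)\frac{1-e^{-1}}{2h+2}$.
- Sums of terms of radius $r$ approximate $h$-hop functions with worst-case distortion $(n/r)^{\Theta(h/r)}$, when $r\ge h-1$ and $n/r$ is sufficiently large (Theorems 4 and 5).

Thus a logarithmic radius suffices in both senses, and no radius depending only on $h$ does. The negative results rest on a general construction (Theorem 2). If any two sets of $t$ nodes are fewer than $h$ hops apart, then *every* normalized monotone submodular function with singleton values at most one is within $3t$ of an $h$-hop function.

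### 1.1 Related Work

For general monotone submodular utilities, Kuo et al. [12] obtained an $\Omega(1/\sqrt K)$-approximation under the connectivity constraint. Cervenjak et al. [4] gave a ratio depending on the radius of the optimal tree. The recent bicriteria algorithm of Belgi and Nutov [3] yields $\Omega(1/\log K)$ after its tree is split.

For $h$-hop utilities, Xu et al. [16] extended the greedy prizes of Khuller et al. [10] and obtained the ratio $\frac{1-e^{-1}}{2h+3}$. Wang et al. [15] improved it to $\frac{1-e^{-1}}{2h+2}$, the best ratio stated for general $h$ that we know. Gong et al. [8] obtained about $\frac{1-e^{-1}}{5h+6}$ for real values and large $K$. All these results assume an unrestricted value oracle. Our algorithm approaches the ratio of [15] with a weaker oracle; it does not improve that ratio in the unrestricted model.

Other restrictions on information include greedy agents that see only some earlier choices [7] and queries of bounded size [6]. The closest precedent for our positive results is Krause et al. [11], who applied padded decompositions to utilities that are approximately additive on distant sets. We use the related ball-growing argument of [1,13].

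Devanur et al. [5] studied approximation of submodular functions by simpler classes. Balcan and Harvey [2] constructed matroids whose ranks on many sets can be chosen independently. Lemma 8 adapts their construction, and Theorem 2 supplies the $h$-hop property that it lacks. Question (ii) also resembles the distinction between finitely dependent processes and block factors in probability [9].

### 1.2 Organization

Section 2 gives the definitions and the ball-growing lemma. Section 3 presents the algorithm, and Sect. 4 shows that its exponent is optimal. Section 5 treats local sums. Section 6 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and hop distance $d$. Put $B(c,r)=\{v\mid d(c,v)\le r\}$, and let $d(A,B)$ be the least distance between a node of $A$ and a node of $B$. We write $f(A\mid B)=f(A\cup B)-f(B)$, and $w(S)=\sum_{v\in S}w(v)$ for node weights $w$. Throughout, $h\ge2$ and $r\ge0$ are integers and
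$$k=\lfloor r/(h-1)\rfloor .$$

**Definition 1.** [16] *A monotone submodular function $f:2^V\to\mathbb R_+$ with $f(\emptyset)=0$ is $h$-hop if $f(A\cup B)=f(A)+f(B)$ whenever $d(A,B)\ge h$.*

A set $S$ is *feasible* if $|S|\le K$ and $G[S]$ is connected. The MCHSC problem maximizes an $h$-hop function over feasible sets. Let $S^*$ be an optimal set and $OPT=f(S^*)$.

**Definition 2.** *A set is $r$-local if it lies in a ball of radius $r$. An $r$-local oracle returns $f(S)$ only for $r$-local sets $S$. An algorithm using this oracle knows $G$, $K$, $h$ and $r$.*

**Definition 3.** *An $r$-local sum is a function $g(S)=\sum_{c\in V}g_c(S\cap B(c,r))$, where the terms $g_c$ are arbitrary real set functions. It approximates $f$ with distortion $D\ge1$ if $g(S)\le f(S)\le Dg(S)$ for all $S\subseteq V$.*

Order a set $S$ arbitrarily, and let $y_S(v)$ be the marginal value of $v\in S$ given the earlier nodes of $S$. Telescoping and submodularity give
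$$y_S(S)=f(S),\qquad y_S(U)\le f(U)\quad\text{for all }U\subseteq S. \tag{1}$$

Call a set *scattered* if it is a union of $r$-local sets, its *clusters*, at pairwise distance at least $h$. The value of an $h$-hop function on a scattered set is the sum of its values on the clusters.

**Lemma 1.** *Let $0\le j\le k$, and let a nonempty set $W$ be covered by $q$ balls of radius $j(h-1)$. For every $w:W\to\mathbb R_+$ there is a scattered set $U\subseteq W$ with*
$$w(U)\ge q^{-1/(k+1-j)}\,w(W).$$
*For $j=0$ one may take $q=|W|$. If $j\ge1$ and $G[W]$ is connected, one may take $q=\lceil |W|/(j(h-1))\rceil$.*

*Proof.* Start with $W'=W$ and repeat the following while $w(W')>0$. Choose a covering ball, with center $c$, that contains at least a $1/q$ fraction of the weight of $W'$. Put $a_i=w(W'\cap B(c,i(h-1)))$. Since $a_{k+1}\le qa_j$, some $i\in\{j,\dots,k\}$ satisfies $a_{i+1}\le q^{1/(k+1-j)}a_i$. Make $W'\cap B(c,i(h-1))$ a cluster, and delete $B(c,(i+1)(h-1))$ from $W'$.

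The cluster is $r$-local and is at distance at least $h$ from the remaining nodes. It holds the required fraction of the deleted weight. Summing over the clusters proves the inequality.

If $G[W]$ is connected, a walk around a spanning tree has $2|W|-1$ entries. Any $2\rho+1$ consecutive entries lie in a ball of radius $\rho$. Hence $\lceil |W|/\rho\rceil$ such balls cover $W$. □

## 3 Approximating the MCHSC Problem with a Local Oracle

### 3.1 Local Prize Assignment

The assignment of [8,10,16] gives each node its marginal value with respect to all earlier nodes. We instead use the smallest marginal value that the node has within any one ball:
$$\pi(v,A)=\min_{c\in B(v,r)} f\bigl(\{v\}\mid A\cap B(c,r)\bigr).$$
This requires only $r$-local queries. By submodularity,
$$\pi(v,A)\ge f(\{v\}\mid A). \tag{2}$$

**Algorithm 1.** Local algorithm for the MCHSC problem

**Input:** A graph $G$, an $r$-local oracle for $f$, a budget $K$, and $\varepsilon\in(0,1)$.
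**Output:** A feasible set $S$.

```
A ← ∅;
while A ≠ V do
    choose v ∈ V \ A maximizing π(v, A);
    p(v) ← π(v, A);
    A ← A ∪ {v};
end while
compute a feasible set S for the prizes p by Lemma 5;
return S.
```

The algorithm makes $O(n^3)$ queries. Let $A_v$ be the set of nodes chosen before $v$. The first lemma limits how much the prizes overestimate $f$.

**Lemma 2.** *Every nonempty set $S$ satisfies $f(S)\ge |S|^{-1/(k+1)}p(S)$.*

*Proof.* If $C\subseteq B(c,r)$ and $v\in C$, then
$$p(v)\le f(\{v\}\mid A_v\cap B(c,r))\le f(\{v\}\mid A_v\cap C).$$
Summing over $C$ gives $p(C)\le f(C)$. Hence $p(U)\le f(U)$ for every scattered set $U$. Apply Lemma 1 with $W=S$, $w=p$ and $j=0$, and use monotonicity. □

The next two lemmas adapt the analysis of [10,16] to these prizes.

**Lemma 3.** *There is a set $Z$ of $|S^*|$ nodes, each within distance $h-1$ of $S^*$, with $p(Z)\ge(1-e^{-1})OPT$.*

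*Proof.* Let $q=|S^*|$, and let $M$ be the set of nodes within distance $h-1$ of $S^*$. Let $z_1,\dots,z_q$ be the first $q$ nodes of $M$ chosen by the algorithm. Fix $i$, and put $A=A_{z_i}$ and $A'=A\setminus M$. The $h$-hop property gives
$$f(S^*\cup A)\ge f(S^*\cup A')=OPT+f(A').$$
By submodularity and (2),
$$f(A)=\sum_{v\in A}f(\{v\}\mid A_v)\le f(A')+\sum_{j<i}p(z_j).$$
The greedy choice and (2) give $p(z_i)\ge f(\{v\}\mid A)$ for every node $v$. Therefore
$$q\,p(z_i)\ge f(S^*\mid A)\ge OPT-\sum_{j<i}p(z_j).$$
By induction, $OPT-\sum_{j\le q}p(z_j)\le(1-1/q)^qOPT\le e^{-1}OPT$. □

Let $P$ be the maximum prize of a feasible set.

**Lemma 4.** *If $K\ge h$, then $P\ge\frac{K-h+1}{(h+1)K}(1-e^{-1})OPT$.*

*Proof.* Write a closed walk around a spanning tree of $G[S^*]$ as a cyclic sequence with at most $2K$ entries. For each $z\in Z$, take a shortest path to $z$ from a nearest node $o\in S^*$. Insert its nodes other than $o$, in order, as a block between an occurrence of $o$ and the next entry of the walk. The resulting sequence has at most $(h+1)K$ entries and contains $Z$.

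If it has at most $K-h+1$ entries, its nodes form a feasible set and we are done. Otherwise consider a window of $K-h+1$ consecutive entries. If the window starts in a block, add the earlier nodes of that block and its attachment node $o$. This adds at most $h-1$ nodes. The result is connected, since the walk entries in it are consecutive and each block is joined to one of them. It is therefore feasible.

A uniformly random window contains each node of $Z$ with probability at least $\frac{K-h+1}{(h+1)K}$. Lemma 3 completes the proof. □

### 3.2 Algorithm and Performance Guarantees

Given nonnegative edge costs and a budget, the polynomial-time algorithm of Paul et al. [14] finds a tree within the budget that has at least half the maximum possible number of nodes. We use only this unrooted version, whose guarantee is confirmed in their erratum.

**Lemma 5.** *A feasible set $S$ with $p(S)\ge(1-\varepsilon)P/2$ can be found in time polynomial in the input size and $1/\varepsilon$.*

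*Proof.* We may assume that some prize is positive. Put $\eta=\varepsilon\max_vp(v)/(2n)$, and attach $\lfloor p(v)/\eta\rfloor$ leaves to each node $v$ by edges of cost zero. Give the original edges cost one, and run the algorithm of [14] with budget $K-1$.

The optimal tree has at least $P/\eta$ nodes. We may assume that the returned tree contains an original node. Its original nodes form a feasible set $S$, and it has at most $n+p(S)/\eta$ nodes. Thus $p(S)\ge P/2-n\eta\ge(1-\varepsilon)P/2$. □

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Algorithm 1 runs in polynomial time and uses only an $r$-local oracle. For $K\ge h$, its approximation ratio is at least*
$$(1-\varepsilon)\Bigl(1-\frac{h-1}{K}\Bigr)\frac{1-e^{-1}}{2h+2}\;K^{-1/(k+1)}.$$
*For every $K$, its ratio is $\Omega(h^{-1}K^{-1/(k+1)})$.*

*Proof.* Lemmas 2 and 5 give $f(S)\ge K^{-1/(k+1)}(1-\varepsilon)P/2$. Lemma 4 then proves the first claim, and also the second when $K\ge2h$. If $K<2h$, the first node chosen has prize $\max_vf(\{v\})\ge OPT/K$, so $P\ge OPT/(2h)$. □

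**Corollary 1.** *If $K\ge h/\varepsilon$ and $r\ge(h-1)\varepsilon^{-1}\ln K$, the ratio is at least $(1-3\varepsilon)\frac{1-e^{-1}}{2h+2}$.*

*Proof.* Here $k+1\ge\varepsilon^{-1}\ln K$, so $K^{-1/(k+1)}\ge e^{-\varepsilon}\ge1-\varepsilon$. □

With unlimited time, the ratio $K^{-1/(k+1)}$ itself is attainable. Choose a feasible set $S$ and a scattered set $U\subseteq S$ maximizing $f(U)$, which the oracle determines cluster by cluster. The guarantee follows from (1) and Lemma 1 with the weights $y_{S^*}$.

## 4 Limits of a Local Oracle

### 4.1 Constructing h-Hop Functions

We need functions that are exactly additive on distant sets but have substantial redundancy on large sets. Simply truncating an additive function can violate the $h$-hop condition. The following construction repairs this by counting the nodes that remain far from a set.

**Theorem 2.** *Let $t\ge1$ be an integer such that no two sets of $t$ nodes of $G$ are at distance at least $h$. Let $F$ be monotone and submodular, with $F(\emptyset)=0$ and $F(\{v\})\le1$ for all $v$. Then there is an $h$-hop function $f$ such that*
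$$F(Q)\le f(Q)\le F(Q)+3t\quad\text{for all }Q\subseteq V,$$
*and $f(Q)=|Q|$ whenever $|Q|\le2t$. If $F$ is integer-valued, then $f$ is a matroid rank function.*

*Proof.* Put $\delta_F(T)=|T|-F(T)$. This function is supermodular, and its marginal values lie in $[0,1]$. Let $u(T)$ be the number of nodes at distance at least $h$ from $T$. Since $n-u$ is a coverage function, $u$ is supermodular and nonincreasing.

Call $T$ *large* if $|T|\ge t$. By hypothesis, $u(T)<t$ for large $T$. Define
$$\gamma(T)=\delta_F(T)+u(T)-3t,$$
$$\delta(Q)=\max\bigl(\{0\}\cup\{\gamma(T)\mid T\subseteq Q,\ T\text{ large}\}\bigr),\qquad f(Q)=|Q|-\delta(Q).$$
The function $\delta$ is nondecreasing. If $\delta(Q)>0$, call a maximizing set $T$ a *witness* for $Q$. Every large $T$ satisfies
$$\gamma(T)\le\delta_F(T)-2t\le|T|-2t, \tag{3}$$
so every witness has more than $2t$ nodes.

*Values.* By (3), $\delta(Q)=0$ when $|Q|\le2t$, and $\delta\le\delta_F$ everywhere. Also $\delta(Q)\ge\delta_F(Q)-3t$. For large $Q$ this follows by taking $T=Q$, and otherwise the right side is negative. These are the stated bounds.

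*Monotonicity.* Suppose that $T$ is a witness for $Q\cup\{v\}$. Then $T\setminus\{v\}$ is large and $\gamma(T\setminus\{v\})\ge\gamma(T)-1$. Hence the marginal values of $\delta$, and so those of $f$, lie in $[0,1]$.

*Submodularity.* We show that $\delta(A)+\delta(B)\le\delta(A\cup B)+\delta(A\cap B)$. This is immediate if $\delta(A)=0$ or $\delta(B)=0$. Otherwise take witnesses $T$ and $U$ for $A$ and $B$. If $T\cap U$ is large, the inequality follows from the supermodularity of $\gamma$. If not, then $\delta_F(T\cap U)\le t$, and (3) gives
$$\gamma(T)+\gamma(U)\le\delta_F(T\cup U)+\delta_F(T\cap U)-4t\le\gamma(T\cup U)\le\delta(A\cup B).$$

*The $h$-hop property.* Let $d(A,B)\ge h$. By supermodularity, it suffices to show that $\delta(A\cup B)\le\delta(A)+\delta(B)$. We may assume that $A\cup B$ has a witness $T$. Put $T_1=T\cap A$ and $T_2=T\cap B$. Since $|T|>2t$, we may assume that $T_1$ is large.

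Every node of $T_2$ is counted by $u(T_1)$ but not by $u(T)$. Thus
$$u(T_1)\ge u(T)+|T_2|,\qquad\text{while}\qquad\delta_F(T_1)\ge\delta_F(T)-|T_2|.$$
It follows that $\delta(A)\ge\gamma(T_1)\ge\gamma(T)=\delta(A\cup B)$.

Finally, if $F$ is integer-valued, then $f$ is normalized and submodular with marginal values in $\{0,1\}$. It is therefore a matroid rank function. □

The error has the right order on every graph of diameter at least $h$. Let $t\ge2$ be the least admissible value, take sets $A,B$ of size $t-1$ with $d(A,B)\ge h$, and let $F(Q)=\min\{|Q|,t-1\}$. Every $h$-hop function $f\ge F$ satisfies $f(A\cup B)\ge F(A\cup B)+t-1$.

A standard random construction gives sparse graphs to which Theorem 2 applies with $h=2$.

**Lemma 6.** *For positive integers $\theta$ and $t$, there is a connected graph on $\theta t$ nodes, of maximum degree at most $8\theta\ln(e\theta)$, in which any two disjoint sets of $t$ nodes are joined by an edge.*

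*Proof.* Start with a spanning path. Choose $q=\lfloor2\theta\ln(e\theta)\rfloor+1$ independent uniform permutations and join each node to its images, ignoring loops and repeated edges. The degree is at most $2q+2\le8\theta\ln(e\theta)$.

One permutation maps a given $t$-set entirely outside another with probability at most $(1-1/\theta)^t\le e^{-t/\theta}$. There are at most $(e\theta)^{2t}$ pairs of $t$-sets. The failure probability is therefore at most $(e\theta)^{2t}e^{-qt/\theta}<1$. □

We next pass from $h=2$ to general $h$. Let $H$ be a connected graph on a node set $X$ with $|X|\ge2$ and maximum degree at most $\Delta$, where $\Delta\ge2$. Let $f$ be a 2-hop matroid rank function on $H$, and put $\delta(S)=|S|-f(S)$.

For an integer $m\ge0$, form $H_m$ by replacing every edge with a path of length $(2m+1)(h-1)$. For $v\in X$, let $X_v$ consist of $v$ and the nodes at positions $h-1,2(h-1),\dots,m(h-1)$ along each path leaving $v$. These sets are disjoint. For $S\subseteq X$ put $\tilde S=\bigcup_{v\in S}X_v$, and define
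$$\operatorname{core}(Q)=\{v\in X\mid X_v\subseteq Q\},\qquad \tilde f(Q)=|Q\cap\tilde X|-\delta(\operatorname{core}(Q)).$$
For $m=0$ this is simply $\tilde f(Q)=f(Q\cap X)$. Positive $m$ is needed only in Sect. 5.

**Lemma 7.** *The function $\tilde f$ is an $h$-hop matroid rank function on $H_m$. If $\ell\ge0$ is an integer with $k\le\ell(2m+1)$, then every ball of radius $r$ meets at most $4\Delta^\ell$ of the sets $X_v$.*

*Proof.* The core of an intersection is the intersection of the cores, and the core of a union contains the union of the cores. Since $\delta$ is nondecreasing and supermodular, $\tilde f$ is submodular. Adding a node of $\tilde X$ enlarges the core by at most one element, and other nodes have no effect. So all marginal values lie in $\{0,1\}$.

Let $d(A,B)\ge h$. Each $X_v$ is linked by steps of length $h-1$, so if it lies in $A\cup B$ then it lies in $A$ or in $B$. For every edge $vw$ of $H$ we have $d(X_v,X_w)\le h-1$. Thus the cores of $A$ and $B$ partition the core of $A\cup B$ and have no edge between them. Additivity follows.

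Finally, let $c$ lie on the path replacing an edge $vw$. If $B(c,r)$ meets $X_z$, then
$$d(c,z)\le r+m(h-1)<(k+1+m)(h-1)\le(\ell+1)(2m+1)(h-1).$$
So $z$ is within distance $\ell$ of $v$ or $w$ in $H$. There are at most $2\sum_{i=0}^{\ell}\Delta^i\le4\Delta^\ell$ such nodes. □

### 4.2 Hard Instances for the MCHSC Problem

**Theorem 3.** *Let $x=(K/h)^{1/(k+1)}$, and let $\theta$ be a positive integer with $8\theta\ln(e\theta)\le x$. No algorithm with an $r$-local oracle guarantees an expected ratio greater than $4/\theta$ for the MCHSC problem. This holds with randomization and unlimited time, and even for matroid rank functions. In particular, for $x\ge2$ the best ratio is $O(x^{-1}\log x)$.*

*Proof.* Put $\Delta=8\theta\ln(e\theta)$, $t=\lceil2\Delta^k\rceil$ and $N=\theta t$. Then
$$N\le3\theta\Delta^k\le\Delta^{k+1}\le K/h.$$
Take $H$ from Lemma 6. Theorem 2, with hop parameter 2 and $F=0$, gives a 2-hop matroid rank function $f_0\le3t$ on $H$ with $f_0(Q)=|Q|$ for $|Q|\le2t$.

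Take $N$ disjoint copies of $H_0$, with original node sets $X^1,\dots,X^N$. Join one original node of each copy to a new hub by a path of length $K$, and call the result $G$. Distances within each copy are unchanged. For $1\le i\le N$ define
$$f^i(Q)=|Q\cap X^i|+\sum_{j\ne i}f_0(Q\cap X^j).$$
By Lemma 7, each $f^i$ is an $h$-hop matroid rank function. A subdivided spanning tree of the $i$th copy of $H$ has at most $(h-1)N\le K$ nodes, so $OPT\ge N$.

By Lemma 7 with $m=0$ and $\ell=k$, a ball of radius $r$ contains at most $4\Delta^k\le2t$ nodes of each $X^j$. If its center is outside that copy, apply the lemma at the attachment node. Thus the oracle answers every permitted query $Q$ with $\sum_j|Q\cap X^j|$, whatever $i$ is.

The distribution of the output is therefore independent of $i$. A feasible set meets at most one copy. For uniformly random $i$, its expected value is at most $3t+N\cdot\frac1N\le4t$. For some $i$, the ratio is consequently at most $4t/N=4/\theta$.

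For large $x$ we can take $\theta=\Omega(x/\log x)$. For bounded $x\ge2$, the last claim is trivial. □

Since $x\ge K^{1/(k+1)}/h$, Theorems 1 and 3 differ by a factor $O(\log K)$ for fixed $h$, at every radius. For example, when $h-1\le r<2(h-1)$, the optimal ratio is $1/\sqrt K$ up to this factor.

## 5 Approximating h-Hop Functions by Local Sums

Theorem 3 does not settle the second question, because the terms of a local sum may be designed with full knowledge of $f$.

### 5.1 Construction and Distortion Guarantees

**Theorem 4.** *Every $h$-hop function on a connected graph with at most $n$ nodes is approximated with distortion $n^{1/(k+1)}$ by an $r$-local sum whose terms are monotone and submodular. If $r\ge h-1$ and $n\ge5r$, distortion $(n/r)^{4h/r}$ is also attainable.*

*Proof.* Apply Lemma 1 to $W=V$, and put $D=q^{1/(k+1-j)}$. For all nonnegative weights, some scattered set holds a $1/D$ fraction of the total weight. By the minimax theorem, there is a random scattered set $U$ with $\Pr[v\in U]\ge1/D$ for every node $v$. Define
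$$g(S)=\mathbb E\,f(S\cap U)=\mathbb E\sum_{C\text{ a cluster of }U}f(S\cap C).$$
Assigning each cluster to a ball that contains it expresses $g$ as an $r$-local sum with monotone submodular terms. Clearly $g\le f$, and (1) gives $g(S)\ge\mathbb E\,y_S(S\cap U)\ge f(S)/D$.

The choice $j=0$ proves the first claim. For the second, take $j=\lceil k/2\rceil$. Since $k\ge1$, we have $j(h-1)\ge r/4$, so $q\le5n/r\le(n/r)^2$. Moreover, $k+1-j\ge(k+1)/2\ge r/(2h)$. □

### 5.2 A Matching Lower Bound

We construct two distributions on which $f$ differs greatly, although every function of few nodes has the same expectation under both.

**Lemma 8.** *Let $R\ge32$ and $\ell\ge0$ be integers. There exist a connected graph $H$ with at most $R^{6\ell+8}$ nodes and maximum degree at most $R^5$, a 2-hop matroid rank function $f$ on $H$, a positive integer $a$, and distributions $\mu^+,\mu^-$ on sets of $a$ nodes, such that:*

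*(1) $f=a$ on the support of $\mu^+$, and $f\le4a/R$ on the support of $\mu^-$;*

*(2) every set function depending on at most $4R^{5\ell}$ nodes has the same expectation under $\mu^+$ and $\mu^-$.*

*Proof.* Put
$$s=4R^{5\ell},\qquad t=R^{6\ell+4},\qquad a=Rt,\qquad\lambda=\frac{a}{4R^2}.$$
Let $X=\{1,\dots,a\}\times\{1,\dots,8R^2\}$ and $N=|X|=8R^3t$, so that $N+1\le R^{6\ell+8}$. Take $H$ on $X$ from Lemma 6 with $\theta=8R^3$. Its degree is at most $64R^3\ln(8eR^3)\le R^5$.

*The distributions.* A *section* is a subset of $X$ with exactly one element for each first coordinate. The intersection size of a uniformly random section and a fixed one is binomial with mean $\lambda/2$. By the Chernoff bound, it is at least $\lambda$ with probability at most $e^{-\lambda/6}$. Hence a maximal family of sections $S_1,\dots,S_M$ with pairwise intersections smaller than $\lambda$ satisfies
$$\ln M\ge\frac{\lambda}{6}=\frac{R^{6\ell+3}}{24}>32R^{6\ell+1}\ge s\ln(N+1).$$
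The last step uses $6\ell+8\le8R^\ell$ and $\ln R\le R$.

There are at most $(N+1)^s<M$ sets $W\subseteq X$ with $|W|\le s$. So some nonzero vector $\alpha\in\mathbb R^M$ satisfies
$$\sum_{j=1}^M\alpha_j\mathbf 1[W\subseteq S_j]=0\quad\text{whenever }|W|\le s.$$
Taking $W=\emptyset$ gives $\sum_j\alpha_j=0$. Normalize the positive and negative parts of $\alpha$ to distributions $\mu^+$ and $\mu^-$. A function of $S$ that depends on at most $s$ nodes is a linear combination of indicators $\mathbf 1[W\subseteq S]$ with $|W|\le s$. This proves property (2).

*The function.* This step follows the method of Balcan and Harvey [2]. Let $I=\{j\mid\alpha_j<0\}$. For $Q\subseteq X$ and $J\subseteq I$, define
$$\phi(Q,J)=\Bigl|Q\cup\bigcup_{j\in J}S_j\Bigr|-|J|(a-t),\qquad F(Q)=\min\Bigl\{a,\ \min_{J\subseteq I,\ |J|\le2R}\phi(Q,J)\Bigr\}.$$
Since $2R\lambda=t/2$, every $J$ with $|J|\le4R$ satisfies
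$$\phi(Q,J)\ge|J|t-\binom{|J|}{2}\lambda\ge\frac{|J|t}{2}.$$
In particular $F(\emptyset)=0$, and $\phi(Q,J)\ge a$ when $2R<|J|\le4R$. Thus $F(Q)\le\phi(Q,J)$ whenever $|J|\le4R$. Clearly $F$ is monotone and integer-valued, and $F(Q)\le|Q|$.

To check submodularity, take $A,B\subseteq X$. If $F(A)=a$ or $F(B)=a$, the inequality follows from monotonicity and $F\le a$. Otherwise let $J$ and $J'$ attain the two minima. As a function of the pair $(Q,J)$, $\phi$ is a coverage function minus an additive function. Therefore
$$F(A)+F(B)\ge\phi(A\cup B,J\cup J')+\phi(A\cap B,J\cap J')\ge F(A\cup B)+F(A\cap B).$$

For $j\in I$ we have $F(S_j)\le\phi(S_j,\{j\})=t$. For $j\notin I$ and $|J|\le2R$ we have
$$\phi(S_j,J)\ge a+|J|t-\binom{|J|+1}{2}\lambda\ge a,$$
so $F(S_j)=a$. Apply Theorem 2 to $F$ on $H$ with hop parameter 2. The resulting rank function has $f(S_j)\le4t=4a/R$ for $j\in I$, and $f(S_j)=a$ for $j\notin I$. This proves property (1). □

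**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. If $r\ge h-1$ and $n\ge Cr$, there is an $h$-hop matroid rank function on a connected graph with at most $n$ nodes that no $r$-local sum approximates with distortion less than $(n/r)^{ch/r}$. The terms of the sum may be arbitrary real functions.*

*Proof.* Take integers $R\ge32$, $\ell\ge1$ and $m\ge0$ with $k\le\ell(2m+1)$, to be chosen below. Apply Lemma 7 to the graph and function of Lemma 8. The number of nodes of $H_m$ is at most
$$R^{6\ell+13}(2m+1)(h-1). \tag{4}$$

Suppose that an $r$-local sum $g$ satisfies $g\le\tilde f\le Dg$. By Lemma 7, each term of $g(\tilde S)$, viewed as a function of $S\subseteq X$, depends on at most $4R^{5\ell}$ nodes. So $g(\tilde S)$ has the same expectation under $\mu^+$ and $\mu^-$. The additive function $|\tilde S|$ also has a common expectation $Y$, and $0<Y\le a(1+mR^5)$. By Lemma 8,
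$$Y=\mathbb E_{\mu^+}\tilde f(\tilde S)\le D\,\mathbb E_{\mu^+}g(\tilde S)=D\,\mathbb E_{\mu^-}g(\tilde S)\le D\bigl(Y-a(1-4/R)\bigr).$$
It follows that
$$\frac1D\le1-\frac{1-4/R}{1+mR^5}. \tag{5}$$
Take $C=32^{20}$ and put $L=\log_{32}(n/r)\ge20$. Note that $k\ge1$.

*Case 1: $L\ge19k$.* Choose $m=0$, $\ell=k$ and $R=\lfloor(n/r)^{1/(19k)}\rfloor\ge32$. Then (4) is at most $R^{19k}r\le n$, and (5) gives
$$D\ge R/4\ge\sqrt{2R}\ge(n/r)^{1/(38k)}.$$

*Case 2: $L<19k$.* Choose $R=32$ and $\ell=\lfloor L/20\rfloor$, so that $1\le\ell\le k$ and $\ell\ge L/40$. Let $m\ge0$ be the least integer with $\ell(2m+1)\ge k$. Then $2m+1\le k/\ell+2\le3k/\ell$. Since $k(h-1)\le r$, the quantity (4) is at most $32^{6\ell+14}r\le32^{20\ell}r\le n$. By (5),
$$\ln D\ge\frac{7/8}{1+2^{25}m}\ge\frac{2^{-25}}{2m+1}\ge\frac{2^{-25}L}{120k}.$$

In both cases $\ln D=\Omega(k^{-1}\ln(n/r))$. The theorem follows from $k\le2r/h$. □

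**Corollary 2.** *Let $\varepsilon\in(0,1]$, and let $n$ be sufficiently large in terms of $h$ and $\varepsilon$. The least radius at which local sums approximate all $h$-hop functions on connected graphs with at most $n$ nodes with distortion $1+\varepsilon$ is $\Theta(h\varepsilon^{-1}\log n)$. The implied constants are absolute.*

*Proof.* For radii of this order and large $n$, we have $r\ge h-1$ and $\sqrt n\le n/r\le n$. By Theorems 4 and 5, the logarithm of the worst-case distortion is then $\Theta(hr^{-1}\log n)$. This distortion is nonincreasing in $r$, and $\ln(1+\varepsilon)=\Theta(\varepsilon)$. □

## 6 Conclusion

The $h$-hop condition implies locality at a logarithmic radius, and in general at no smaller one. For the MCHSC problem with fixed $h\ge2$, the local prize assignment attains the optimal exponent of $K$ at every query radius. For approximation by local sums, the required radius is determined up to a constant factor.

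Two quantitative gaps remain. One is the factor between Theorems 1 and 3, which is logarithmic in $K$ and polynomial in $h$. The other is the constant in the exponent of the distortion, for which Theorems 4 and 5 give different values.
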